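# A Short Proof of the Suboptimality Bound for Offline Combinatorial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The combinatorial lower confidence bound (CLCB) algorithm of Liu et al. (2025) selects a combinatorial action from logged data. Their main theorem bounds its suboptimality gap under two data coverage conditions. Its proof controls the estimation error of each arm and, separately, shows that every relevant arm is observed often enough. We give a shorter proof that needs no lower bound on the number of observations. It applies Hoeffding's inequality at a threshold that is linear in this number, and then averages with the binomial theorem. Both bounds follow with their original constants, and the original hypothesis on the sample size is no longer needed. In cascading bandits, that hypothesis can require a dataset exponentially large in the length of the ranked list.

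## 1. Introduction

In a combinatorial multi-armed bandit (CMAB), the reward of an action depends on many base arms, and playing the action reveals the outcomes of a random subset of them (Chen et al., 2016; Wang & Chen, 2017). Liu et al. (2025) introduced the offline problem, in which one action must be chosen from $n$ logged rounds. Their CLCB algorithm passes a lower confidence bound (LCB) for each arm to an optimization oracle. Their main theorem (Theorem 1 there) shows that its suboptimality gap is $\tilde O(1/\sqrt n)$ whenever the data cover the arms that an optimal action can trigger.

The difficulty is that the LCB of an arm depends on its random number of observations $N$, while the guarantee is stated in terms of $n$. The usual solution intersects two events: the empirical means are accurate, and each relevant counter $N$ is at least half its expectation (see Appendix A for related work). The second event needs its own concentration inequality, and it is likely only when $n$ is large. This raises two questions:

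*(1) Can CLCB be analyzed without bounding the counters from below? (2) Does its guarantee need a minimum sample size?*

We answer yes to the first and no to the second.

**Theoretical Analysis:** Given $N$, the probability that an LCB falls more than $\varepsilon$ below the true mean is at most $e^{L-N\varepsilon^2}$, where $L$ is the logarithm in the confidence radius. This holds for every value of $N$, including zero, and its expectation can be computed exactly. That computation replaces the counter event and the multiplicative Chernoff bound. The only probabilistic result we cite is Hoeffding's inequality.

**Application:** Since the proof works for every $n\ge1$, it gives guarantees for cascading bandits even when some items of the optimal list are unlikely to be observed at all.

## 2. Problem Setting

This section recalls the model of Liu et al. (2025) in lighter notation.

### 2.1. Combinatorial Multi-armed Bandits with Probabilistically Triggered Arms

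**Base arms and actions.** There are $m$ base arms and a set $\mathcal S$ of feasible actions. The outcome vector $\boldsymbol X\in[0,1]^m$ has an unknown distribution with mean $\boldsymbol\mu$. Its coordinates may be dependent.

**Triggering feedback.** Playing $S$ triggers a random set $\tau\subseteq[m]$, whose law may depend on $S$ and $\boldsymbol X$, and reveals $(X_i)_{i\in\tau}$. Write $p_i^S=\Pr[i\in\tau]$. The model assumes that, under every action that can trigger arm $i$,

$$\mathbb E[X_i\mid i\in\tau]=\mu_i. \tag{1}$$

**Reward conditions.** The expected reward of $S$ is $r(S;\boldsymbol\mu)$. The following conditions are due to Wang & Chen (2017). As in the original analysis, they will be applied with $\boldsymbol\mu'$ equal to the vector of LCBs.

**Condition 1** (Monotonicity). *If $\boldsymbol\mu'\in[0,1]^m$ and $\boldsymbol\mu'\le\boldsymbol\mu$ coordinatewise, then $r(S;\boldsymbol\mu')\le r(S;\boldsymbol\mu)$ for all $S\in\mathcal S$.*

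**Condition 2** (1-norm triggering probability modulated (TPM) smoothness). *For all $\boldsymbol\mu'\in[0,1]^m$ and $S\in\mathcal S$,*

$$|r(S;\boldsymbol\mu)-r(S;\boldsymbol\mu')|\le B_1\sum_{i\in[m]}p_i^S\,|\mu_i-\mu_i'|.$$

### 2.2. Offline Data Collection and Performance Metric

**Offline dataset.** The dataset $\mathcal D=\{(S_t,\tau_t,(X_{t,i})_{i\in\tau_t})\}_{t=1}^n$ records $n$ i.i.d. rounds, with $S_t$ drawn from an unknown logging distribution. Let $q_i=\Pr[i\in\tau_t]$ be the probability that a logged round reveals arm $i$.

**Oracle and suboptimality gap.** An $\alpha$-approximation oracle maps each $\boldsymbol\mu'\in[0,1]^m$ to a feasible action satisfying

$$r(\mathrm{ORACLE}(\boldsymbol\mu');\boldsymbol\mu')\ge\alpha\max_{S\in\mathcal S}r(S;\boldsymbol\mu'). \tag{2}$$

Fix an action $S^*$ maximizing $r(\cdot\,;\boldsymbol\mu)$, and write $p_i^*=p_i^{S^*}$. The suboptimality gap of $\hat S$ is

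$$\mathrm{SubOpt}(\hat S)=\alpha\, r(S^*;\boldsymbol\mu)-r(\hat S;\boldsymbol\mu).$$

### 2.3. Data Coverage Conditions

Liu et al. (2025) measure the quality of the data in two ways. Throughout, a term with the factor $p_i^*=0$ is read as zero, even if $q_i=0$.

**Condition 3** (Infinity-norm TPM data coverage). $\max_{i}p_i^*/q_i\le C_\infty^*$.

**Condition 4** (1-norm TPM data coverage). $\sum_{i}p_i^*/q_i\le C_1^*$.

The corresponding action sizes are $\bar K_2^*=\sum_i\sqrt{p_i^*}$ and $\bar K^*=\sum_ip_i^*$.

## 3. CLCB Algorithm and Theoretical Analysis

We state the algorithm and its guarantee, and then compare our proof with the original one.

> **Algorithm 1** CLCB (Liu et al., 2025)
>
> 1. **Input:** dataset $\mathcal D$, an oracle, and $\delta\in(0,1)$. Set $L=\log(4mn/\delta)$.
> 2. For each arm $i$, let $N_i$ be its number of observed outcomes and $\hat\mu_i$ their average.
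> 3. Set $\underline\mu_i=\max\{0,\ \hat\mu_i-\sqrt{L/(2N_i)}\}$. If $N_i=0$, set $\hat\mu_i=\underline\mu_i=0$.
> 4. **Return** $\hat S=\mathrm{ORACLE}(\underline{\boldsymbol\mu})$.

**Remark 1** (Truncation at zero). The original pseudocode does not display the maximum with zero. We make it explicit because the oracle and the reward conditions of Liu et al. are defined only on $[0,1]^m$. Appendix C shows that their theorem also follows if one instead extends the model to negative inputs and does not truncate.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. Let $n\ge1$, and let $\hat S$ be the output of Algorithm 1 with an $\alpha$-approximation oracle. With probability at least $1-\delta$, both of the following hold. Under Condition 3,*

$$\mathrm{SubOpt}(\hat S)\le2\alpha B_1\bar K_2^*\sqrt{\frac{2C_\infty^*\log(2mn/\delta)}{n}}. \tag{3}$$

*Under Condition 4,*

$$\mathrm{SubOpt}(\hat S)\le2\alpha B_1\sqrt{\frac{2\bar K^*C_1^*\log(2mn/\delta)}{n}}. \tag{4}$$

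This is Theorem 1 of Liu et al. (2025) without its additional hypothesis

$$nq_i\ge8\log(m/\delta)\quad\text{for every arm } i \text{ with } p_i^*>0. \tag{5}$$

*Proof Idea.* Fix an arm. If its LCB is more than $\varepsilon$ too low, then squaring gives $2N(\mu-\hat\mu)_+^2\ge N\varepsilon^2-L$, where $x_+=\max\{x,0\}$. Given $N$, Hoeffding's inequality bounds the probability of this by $e^{L-N\varepsilon^2}$. Only $\varepsilon\le1$ matters, and then the binomial theorem bounds the average over $N$ by $e^{L-nq\varepsilon^2/2}$. Hence, with high probability, every LCB lies in $[\mu_i-2\sqrt{L/(nq_i)},\,\mu_i]$. The standard pessimism argument turns this into (3) and (4). Appendix B gives the complete proof. ∎

**Remark 2** (Discussion of Theorem 1). Table 1 compares the probabilistic parts of the two proofs. The short deterministic part is the same in both.

*Table 1. Ingredients of the two proofs.*

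| | Liu et al. (2025) | This paper |
|---|---|---|
| Tail inequalities cited | Hoeffding and multiplicative Chernoff | Hoeffding |
| Treatment of the counter | an event $N_i\ge nq_i/2$, with its own lemma | one exact expectation |
| Union bounds | over arms and counter values, then over counters | one, over the two tails of each arm |
| Sample size | hypothesis (5) | any $n\ge1$ |

The proof also gives slightly more than is stated. Its main estimate, inequality (10), holds for any $L>0$ with probability at least $1-2me^{-L}$. The failure probability of Algorithm 1 is therefore at most $\delta/(2n)$. Running the algorithm with $L=\log(2m/\delta)$ instead replaces $2\log(2mn/\delta)$ by $\log(2m/\delta)$ in both bounds.

## 4. Application to Offline Cascading Bandits

In a cascading bandit (Kveton et al., 2015), an action is a ranked list of $k$ items. The items have independent Bernoulli outcomes with means $\mu_1\ge\dots\ge\mu_m$. Outcomes are revealed in list order until the first success, and $r(S;\boldsymbol\mu)=1-\prod_{i\in S}(1-\mu_i)$. Conditions 1 and 2 hold with $B_1=1$ (Wang & Chen, 2017). Sorting gives an exact oracle, and $S^*=(1,\dots,k)$ is optimal.

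**Corollary 1.** *Suppose $\mu_k>0$ and the logging distribution shows $S^*$ with probability $\beta>0$. For every $n\ge1$, with probability at least $1-\delta$,*

$$r(S^*;\boldsymbol\mu)-r(\hat S;\boldsymbol\mu)\le\frac4{\mu_k}\sqrt{\frac{2\log(2mn/\delta)}{\beta n}}.$$

*Proof.* Since $q_i\ge\beta p_i^*$, Condition 3 holds with $C_\infty^*=1/\beta$. Also $p_i^*\le(1-\mu_k)^{i-1}$ for $i\le k$, and $p_i^*=0$ otherwise. Thus $\bar K_2^*\le(1-\sqrt{1-\mu_k})^{-1}\le2/\mu_k$, and (3) applies. ∎

**Remark 3** (Discussion of Corollary 1). Suppose $\mu_1=\dots=\mu_k=1/2$ and no other logged list contains item $k$. Then $q_k=\beta2^{1-k}$, so (5) requires $n\ge2^{k+2}\log(m/\delta)/\beta$. The bound of Corollary 1 does not depend on $k$ in this example. For $n\le2^{k-2}/\beta$, item $k$ is unobserved with probability at least $1/2$, so the counter event of the original proof does fail here.

## 5. Conclusion and Future Directions

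The main theorem of Liu et al. (2025) follows from Hoeffding's inequality, one binomial expectation and the pessimism argument, with no condition on the sample size. Their lower bound and their specialized algorithms for caching and influence maximization are separate results, which we have not revisited. A natural next question is whether variance-adaptive LCBs admit an equally short analysis.

## Appendix

- Appendix A discusses related work and credits the ideas we use.
- Appendix B proves Theorem 1.
- Appendix C treats untruncated LCBs. Theorem 1 does not depend on it.
- Appendix D states Hoeffding's inequality.

## A. Extended Related Works

### A.1. Combinatorial Multi-armed Bandits

Chen et al. (2016) introduced probabilistically triggered arms, and Wang & Chen (2017) introduced TPM smoothness. The closest work is Liu et al. (2025), to whom the offline model, the algorithm, the coverage conditions and the bounds (3) and (4) are due. Steps 2 and 3 of Appendix B are their argument in condensed form. Our contribution is Step 1. Zhou et al. (2025) combine offline data with online play and study regret instead. We know of no earlier proof of the CLCB theorem other than the original.

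### A.2. Offline Bandit and Reinforcement Learning

That pessimism confines the error to the optimal action is a standard argument (Jin et al., 2021; Rashidinejad et al., 2021). Chen et al. (2026, Section 6.2) give an exposition of the LCB rule for ordinary bandits.

Rashidinejad et al. (2021) analyze that rule by combining Hoeffding's inequality with a Chernoff bound on the counter of the optimal arm. Ye et al. (2026) also rely on such a Chernoff bound. In offline reinforcement learning, binomial tail lemmas serve the same purpose (Xie et al., 2021, Lemma A.1; Shi et al., 2022, Lemma 8). By treating small expected counts separately, that approach can also avoid a hypothesis like (5), but it keeps the counter event and its tail inequality.

Two devices in Step 1 are folklore: applying Hoeffding's inequality conditionally on a count, and averaging over a binomial count with its generating function. The generating function is also where proofs of the Chernoff bound begin. Our observation is that squaring turns the random confidence radius into the additive constant $L$. The two devices then apply directly to the LCB, and no tail estimate for the counter is required.

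## B. Proof for the Upper Bound Result

*Proof of Theorem 1.* Put $\varepsilon_i=2\sqrt{L/(nq_i)}$, with $\varepsilon_i=\infty$ if $q_i=0$.

**Step 1: One arm.** We show that every arm $i$ satisfies

$$\Pr[\underline\mu_i>\mu_i]\le e^{-L}\qquad\text{and}\qquad\Pr[\underline\mu_i<\mu_i-\varepsilon_i]\le e^{-L}. \tag{6}$$

Drop the index $i$, and let $Z_+=2N(\hat\mu-\mu)_+^2$ and $Z_-=2N(\mu-\hat\mu)_+^2$. Condition on the set of rounds that reveal the arm. Since the rounds are independent, the $N$ observed outcomes remain independent, and each has mean $\mu$ by (1). Hoeffding's inequality (Lemma 1) therefore gives

$$\Pr[Z_\pm\ge x\mid N]\le e^{-x}\quad\text{for every real }x, \tag{7}$$

the cases $x\le0$ and $N=0$ being trivial. As (7) is conditional on $N$, the threshold $x$ may depend on $N$.

If $\underline\mu>\mu$, then $N\ge1$ and $\hat\mu-\mu>\sqrt{L/(2N)}$, so $Z_+\ge L$. This proves the first half of (6).

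For the second half, we may assume $\varepsilon\le1$, since otherwise $\underline\mu\ge0$ makes the event empty. We have

$$\underline\mu<\mu-\varepsilon\quad\Longrightarrow\quad N\varepsilon^2\le Z_-+L. \tag{8}$$

This is clear for $N=0$. For $N\ge1$, square $\varepsilon<(\mu-\hat\mu)_++\sqrt{L/(2N)}$ and use $(u+v)^2\le2u^2+2v^2$. Hence

$$\Pr[\underline\mu<\mu-\varepsilon]\overset{(a)}\le\mathbb E\big[e^{L-N\varepsilon^2}\big]\overset{(b)}=e^L\big(1-q(1-e^{-\varepsilon^2})\big)^n\overset{(c)}\le e^{L-nq\varepsilon^2/2}=e^{-L}, \tag{9}$$

where (a) uses (8) and then (7) with $x=N\varepsilon^2-L$, (b) is the binomial theorem for $N\sim\mathrm{Bin}(n,q)$, and (c) uses $1-y\le e^{-y}$ together with $1-e^{-y}\ge y/2$ for $y\in[0,1]$.

**Step 2: The oracle.** By (6) and a union bound, with probability at least $1-2me^{-L}\ge1-\delta$, every arm satisfies $0\le\mu_i-\underline\mu_i\le\varepsilon_i$. On this event,

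$$r(\hat S;\boldsymbol\mu)\overset{(a)}\ge r(\hat S;\underline{\boldsymbol\mu})\overset{(b)}\ge\alpha\,r(S^*;\underline{\boldsymbol\mu})\overset{(c)}\ge\alpha\,r(S^*;\boldsymbol\mu)-\alpha B_1\sum_ip_i^*\varepsilon_i,$$

where (a) is Condition 1, (b) is the oracle guarantee (2), and (c) is Condition 2. That is,

$$\mathrm{SubOpt}(\hat S)\le2\alpha B_1\sqrt{\frac Ln}\;\sum_i\sqrt{p_i^*}\,\sqrt{\frac{p_i^*}{q_i}}. \tag{10}$$

**Step 3: Coverage.** Under Condition 3, the sum in (10) is at most $\bar K_2^*\sqrt{C_\infty^*}$. Under Condition 4, it is at most $\sqrt{\bar K^*C_1^*}$ by Cauchy–Schwarz. Since $L=\log2+\log(2mn/\delta)\le2\log(2mn/\delta)$, we obtain (3) and (4). ∎

## C. Extension to Untruncated LCBs

Suppose the oracle receives the raw values $\underline\mu_i=\hat\mu_i-\sqrt{L/(2N_i)}$, with any nonpositive value for an unobserved arm. For this to make sense, assume that the reward and the oracle extend to such inputs, with (2) and Conditions 1 and 2 still valid.

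**Proposition 1.** *Under the original hypothesis (5), the conclusions of Theorem 1 also hold for the untruncated algorithm.*

*Proof.* Say that arm $i$ *fails* if $\underline\mu_i>\mu_i$, or if $p_i^*>0$ and $\underline\mu_i<\mu_i-\varepsilon_i$. Steps 2 and 3 apply when no arm fails. It thus suffices to show that each arm fails with probability at most $d=\delta/m$. Write $\eta=e^{-L}\le d/4$.

Step 1 used truncation only to assume $\varepsilon\le1$. An arm with $p_i^*=0$ or $\varepsilon_i\le1$ therefore fails with probability at most $2\eta\le d$. For any other arm, (7) and (8) bound the probability of failure given $N$ by

$$\eta+(1-\eta)\min\Big\{1,\frac{e^{L-N\varepsilon^2}}{1-\eta}\Big\}\le\eta+(1-\eta)\,e^{3nq/8-N}.$$

Here we used $1/(1-\eta)\le2\le e^{L/2}$, the inequality $\min\{1,y\}\le y^{1/\varepsilon^2}$ for $\varepsilon>1$, and $L/\varepsilon^2=nq/4$. The binomial theorem gives $\mathbb E[e^{-N}]=(1-q(1-e^{-1}))^n\le e^{-5nq/8}$. By (5), the arm fails with probability at most

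$$\eta+(1-\eta)e^{-nq/4}\le\eta+(1-\eta)d^2=d^2+\eta(1+d)(1-d)\le d.\qquad∎$$

## D. Auxiliary Lemma

**Lemma 1** (Hoeffding, 1963, Theorem 1). *Let $\bar Y$ be the average of $k\ge1$ independent random variables with values in $[0,1]$ and common mean $\mu$. For every $s>0$, each of $\Pr[\bar Y-\mu\ge s]$ and $\Pr[\mu-\bar Y\ge s]$ is at most $e^{-2ks^2}$.*

For $N=k\ge1$ and $x>0$, inequality (7) is this lemma with $s=\sqrt{x/(2k)}$.
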